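# A Short Proof of the Limit Theorem for EMR-Assisted Digital Clinical Trials

Claude

*Autonomous unpublished manuscript*

## Abstract

Electronic medical records (EMRs) can supply a randomized trial with both external controls and a target population. Ruan, Wang, Wang and Wei (2024) proposed a multi-stage trial that uses EMRs to adapt enrollment and treatment assignment. Their main theorem states that the learned design converges to an oracle design and that the treatment effect estimator is asymptotically normal. We give a short proof, based on an exact identity for the estimator and on conditioning one stage at a time. It needs no stochastic equicontinuity theorem, martingale central limit theorem, or convergence rate for the design. It also covers continuous covariates, which the original proof excludes. One part of the published statement, the formula for the limiting variance, is false in general. We give a counterexample and prove the theorem with the correct variance.

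## 1 INTRODUCTION

### 1.1 Motivation and Contribution

An adaptive trial uses early outcomes to decide whom to enroll and whom to treat. This can improve precision, but the resulting records are neither independent nor identically distributed. Theorem 1 of Ruan *et al.* (2024) addresses this difficulty for a trial that also borrows controls from EMRs.

There are two reasons to revisit that theorem. *On the one hand*, its proof uses empirical process theory and adds two assumptions: the covariates have finite support, and the design probabilities converge at the root-$n$ rate. *On the other hand*, the variance in its conclusion omits part of the sampling error of the EMR covariates. Our contributions are as follows.

From a methodological perspective, we simplify each step of the argument.

| Step | Ruan *et al.* (2024) | This paper |
|---|---|---|
| Oracle problem | Two Hessians and sets of approximate minimizers | One change of variables and compactness |
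| Fitted models, finite support | Root-$n$ expansions of five quantities | One identity and consistency |
| Adaptive sampling | Euclidean classes and stochastic equicontinuity | Conditioning on each stage |
| Design rate | Assumed | Not needed |

From a theoretical perspective, we prove design consistency and asymptotic normality without either added assumption (Theorem 1). With finite support, the probabilistic tools are Chebyshev's inequality, the weak law of large numbers, and the characteristic function proof of the classical central limit theorem. For general covariates we also cite the i.i.d. uniform law of large numbers. No lemma of the original paper is used.

From an application perspective, we correct the variance. **The published variance formula cannot be proved, because it is false.** In Section 5 it gives 8 where the true value is 20. Theorem 1 identifies the actual limit, and Remark 1 compares the two formulas. Section A records the smaller repairs needed to make the published algorithm well defined and its variance estimates consistent.

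### 1.2 Related Literature

The closest work is Ruan *et al.* (2024), whose proof follows Hahn *et al.* (2011). We know of no other proof or correction of their theorem. Li and Owen (2023) treat batch adaptive experiments with flexible nuisance estimates, using sample splitting in the design and a fourth-root rate for the propensities. Martingale central limit theorems are used for related designs and other estimators by Zhang *et al.* (2020), Kawato (2026) and Li *et al.* (2026).

Our treatment of adaptivity uses established ideas. The principle that stable allocation proportions suffice for normality appears in Lai and Wei (1982) and Melfi and Page (2000). Combining conditional normal limits across phases is familiar from survey sampling (Chen and Rao, 2007). Zhang *et al.* (2020) condition, as we do, on the past and on the current assignments. The continuity step in Lemma 1 is the usual argument for the maximum theorem (Berge, 1963).

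The estimator comes from the data integration work of Li *et al.* (2023). Our corrected variance is their i.i.d. efficiency bound for the external population, evaluated at the limiting design. The cancellation behind our proof is the double robustness of augmented weighting (Robins *et al.*, 1994; Li *et al.*, 2023). What we add is a way of writing it in terms of cell averages, after which these elementary ideas suffice.

## 2 PROBLEM SETUP

A record is $W=(Y,X,D,Z)$, with covariates $X$, treatment $D\in\{0,1\}$ and outcome $Y=Y(D)$. The source is $Z=0$ for EMRs and $Z=1$ for the trial. Strata $S_1,\dots,S_K$ partition the covariate space, and $p_{0k}=\mathbb P(X\in S_k\mid Z=0)>0$. The target is
$$\tau=\mathbb E[Y(1)-Y(0)\mid Z=0].$$

Stage 0 consists of $n_0=N$ i.i.d. EMR controls, of which $N_k$ lie in $S_k$. Trial Stage $t=1,\dots,T$ enrolls $n_t$ patients as follows. Given the past, their strata are drawn independently with probabilities $\tilde p_{tk}$, producing counts $n_{tk}$. Each patient is a fresh draw from the trial population in that stratum. Treatment is assigned by an independent coin with probability $\tilde e_{tk}$, which may depend on the past and on the counts. Put $n=\sum_{t\ge1}n_t$ and $M=N+n$.

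Each stratum has three **cells**: treated trial patients $k1$, trial controls $k0$, and EMR patients $kE$. For a cell $c$, we write:

- $P_cf$ for the population mean of $f(W)$ in the cell, holding any fitted quantities in $f$ fixed;
- $\nu_{tc}$ for its number of Stage $t$ records;
- $\nu_c$ and $\hat P_cf$ for its count and sample mean over all stages completed so far.

Let $m_d(x)$ and $v_d(x)$ be the mean and variance of $Y(d)$ given $X=x$ and $Z=1$. Define
$$
\Delta=m_1-m_0,\qquad r(x)=\frac{v_0(x)}{\mathbb V[Y(0)\mid X=x,Z=0]},
$$
$$
\tau_k=P_{kE}\Delta,\qquad \sigma_{dk}^2=P_{kd}v_d,\qquad r_k=P_{kE}r .
$$
Throughout, potential outcomes have finite second moments in both populations, and $r(x)$, $r_k$ and $\sigma^2_{dk}$ are positive and finite. The first two assumptions are those of the original paper.

**Assumption 1** *$\mathbb E[Y(d)\mid X,Z=0]=m_d(X)$ for $d=0,1$.*

**Assumption 2** *The number of stages $T\ge2$ is fixed, $M\to\infty$, and $n_t/M\to\kappa_t\in(0,1)$ for $0\le t\le T$.*

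Assumption 1 gives $\tau=\sum_kp_{0k}\tau_k$. The estimator is $\hat\tau=\sum_k(N_k/N)\hat\tau_k$, where $\hat\tau_k$ is the average over all records in $S_k$ of
$$
\frac{1-Z}{1-\hat\pi_k}(\hat m_1-\hat m_0)+\frac{DZ}{\hat\pi_k\hat e_k}(Y-\hat m_1)
-\frac{Z(1-D)+(1-Z)\hat r}{\hat\pi_k(1-\hat e_k)+(1-\hat\pi_k)\hat r}(Y-\hat m_0).\tag{1}
$$
The fitted functions $\hat m_d$ and $\hat r$ are evaluated at $X$. Here $\hat\pi_k$ is the observed trial fraction in $S_k$, and $\hat e_k$ is the observed treated fraction among its trial patients. We also use
$$
\hat\sigma_{dk}^2=\hat P_{kd}(Y-\hat m_d)^2,\qquad \hat r_k=\hat P_{kE}\hat r.\tag{2}
$$

## 3 THE ORACLE DESIGN AND THE ADAPTIVE STRATEGY

Let $\vartheta$ collect $\kappa_0$, $\tau$ and all $p_{0k},\tau_k,\sigma_{dk}^2,r_k$. Fix $c_1\in(0,1/2)$. The oracle design $(\boldsymbol p^*,\boldsymbol e^*)$ solves the following problem.

**Problem 1.** Subject to $p_k>0$, $\sum_kp_k=1$ and $c_1\le e_k\le1-c_1$, minimize
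$$
F(\boldsymbol p,\boldsymbol e;\vartheta)=\sum_kp_{0k}^2\left\{\frac{(\tau_k-\tau)^2}{\kappa_0p_{0k}+(1-\kappa_0)p_k}+\frac{\sigma_{1k}^2}{(1-\kappa_0)p_ke_k}+\frac{\sigma_{0k}^2}{(1-\kappa_0)p_k(1-e_k)+\kappa_0p_{0k}r_k}\right\}.
$$

The published limiting variance is $V^*=F(\boldsymbol p^*,\boldsymbol e^*;\vartheta)$.

**Algorithm 1.** In Stage 1, use $\tilde p_{1k}=1/K$ and $\tilde e_{1k}=1/2$. In Stage $t=2,\dots,T$:

1. From Stages $0,\dots,t-1$, form $\hat\vartheta$ using $N/M$, $N_k/N$, $\hat\tau$, $\hat\tau_k$ and (2).
2. Let $(\hat{\boldsymbol p}_t^*,\hat{\boldsymbol e}_t^*)$ solve Problem 1 at $\hat\vartheta$.
3. Choose the stage probabilities by
$$
n_t\tilde p_{tk}=\hat p^*_{tk}\sum_{s=1}^tn_s-\sum_{s=1}^{t-1}n_{sk},\qquad
n_{tk}\tilde e_{tk}=\hat e^*_{tk}\sum_{s=1}^tn_{sk}-\sum_{s=1}^{t-1}n_{sk}\tilde e_{sk}.\tag{3}
$$

The published algorithm is undefined when (3) does not yield probabilities. In that case we **truncate**: negative values of $\tilde p_{tk}$ are set to zero and the vector is renormalized, and $n_{tk}\tilde e_{tk}$ is clipped to $[0,n_{tk}]$.

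## 4 THEORETICAL INVESTIGATION

The original theorem requires all working models to be correct. The estimator of Li *et al.* (2023) has a selection model for $\mathbb P(Z=1\mid X)$, which (1) takes to be constant on strata. It also has outcome models for $m_0$, $m_1$ and $r$. We state their correctness separately.

**Assumption 3 (Selection model)** *Within each stratum, $X$ has the same law in the two populations.*

**Assumption 4 (Outcome models)** *One of the following holds.*

**(F)** *$X$ has the same finite support in both populations. The estimate $\hat m_d(x)$ is the mean outcome among all records with $X=x$ and $D=d$. The estimate $\hat r(x)$ is the ratio of the sample variances of trial and EMR controls at $x$.*

**(P)** *$X$ is arbitrary. The functions $m_0,m_1,r$ follow correct parametric models, fitted by the generalized method of moments under the Newey–McFadden conditions listed in Section A.*

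Case (F) is the setting of the original proof. Case (P) covers the general covariates allowed in the original statement.

**Lemma 1** *On the set where $0<\kappa_0<1$ and all $p_{0k},\sigma_{dk}^2,r_k$ are positive, Problem 1 has a unique solution, which is continuous in $\vartheta$.*

**Theorem 1** *Under Assumptions 1–4, Algorithm 1 has the following properties.*

*(a) $\hat p^*_{tk}\xrightarrow{p}p_k^*$ and $\hat e^*_{tk}\xrightarrow{p}e_k^*$ for every $k$ and $t=2,\dots,T$.*

*(b) The final shares $\nu_c/M$ converge in probability to constants $\alpha_c>0$, with $\alpha_{kE}=\kappa_0p_{0k}$. If the probability of truncation in Stage $T$ tends to zero, then*
$$
\alpha_{k1}=(1-\kappa_0)p_k^*e_k^*,\qquad \alpha_{k0}=(1-\kappa_0)p_k^*(1-e_k^*).\tag{4}
$$

*(c) $\sqrt{N+n}\,(\hat\tau-\tau)\xrightarrow{d}\mathcal N(0,V)$, where*
$$
V=\frac{\mathbb V[\Delta(X)\mid Z=0]}{\kappa_0}+\sum_kp_{0k}^2\left\{\frac{\sigma_{1k}^2}{\alpha_{k1}}+P_{kE}\!\left[\frac{v_0(X)}{\alpha_{k0}+\alpha_{kE}\,r(X)}\right]\right\}.\tag{5}
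$$

The condition in (b) holds whenever the published algorithm is defined with probability tending to one. Some such condition is necessary for (4), since Stage 1 alone forces $\alpha_{kd}\ge\kappa_1/(2K)$.

The proof starts from an exact rewriting of (1). For $X\in S_k$, put
$$
\hat\lambda=\frac{\nu_{k0}}{\nu_{k0}+\nu_{kE}\hat r(X)},\qquad \hat u_1=Y-\hat m_1(X),\qquad \hat u_0=\hat\lambda\,\{Y-\hat m_0(X)\}.
$$
Then
$$
\hat\tau_k=(\hat P_{k1}-\hat P_{kE})\hat u_1-(\hat P_{k0}-\hat P_{kE})\hat u_0.\tag{6}
$$
Replacing every $\hat P_c$ by $P_c$ turns the right side into exactly $\tau_k$, whatever the fitted functions and counts may be. The error therefore consists of centered cell averages alone. This is why the design needs no rate.

**Remark 1 (The published variance)** Suppose that (4) holds and that $r$ is constant on each stratum, as it is for binary outcomes. Let $\pi_k=(\alpha_{k1}+\alpha_{k0})/(\alpha_{k1}+\alpha_{k0}+\alpha_{kE})$. The treatment and control terms of $V$ and $V^*$ then agree, and the law of total variance gives
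$$
V-V^*=\frac1{\kappa_0}\sum_kp_{0k}\left\{\mathbb V[\Delta(X)\mid X\in S_k,Z=0]+\pi_k(\tau_k-\tau)^2\right\}.
$$
In this setting the published formula is correct exactly when $\Delta(X)$ is almost surely constant. Otherwise it is too small.

Assumption 3 is needed only for the variance formula.

**Proposition 1** *Under Assumptions 1, 2 and 4, parts (a) and (b) of Theorem 1 still hold, and $\sqrt{N+n}(\hat\tau-\tau)$ has a centered normal limit. Its variance, given in Section E, can depend on how the outcome models are fitted.*

## 5 A SYNTHETIC COUNTEREXAMPLE

Let $X\in\{1,2\}$ be the stratum label, with $p_{01}=p_{02}=1/2$. In both populations, let
$$
Y(0)\mid X=k\sim\mathcal N(0,1),\qquad Y(1)\mid X=k\sim\mathcal N\big(2(-1)^k,1\big).
$$
Take $T=2$, $(\kappa_0,\kappa_1,\kappa_2)=(1/4,1/4,1/2)$ and $c_1=1/4$, and fit as in (F). All our assumptions hold, with $\tau=0$, $\tau_k=\pm2$ and $\sigma_{dk}^2=r_k=1$.

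Symmetry and uniqueness give $p_k^*=1/2$. The last two denominators in Problem 1 then sum to $1/2$. The optimum makes both equal to $1/4$, so $e_k^*=2/3$. By (3), $\tilde p_{2k}\xrightarrow{p}1/2$ and $\tilde e_{2k}\xrightarrow{p}3/4$, so truncation has vanishing probability. Hence
$$
V^*=2\cdot\tfrac14(8+4+4)=8,\qquad V=16+2\cdot\tfrac14(4+4)=20.
$$

The source of the gap can be seen directly. Even if the $\tau_k$ were known, the variance of $\sqrt M\sum_k(N_k/N)\tau_k$ would be $4M/N\to16$. A nominal 95% interval based on $V^*$ has limiting coverage $2\Phi(1.96\sqrt{8/20})-1\approx78\%$.

## 6 DISCUSSION

Adaptation affects the limit only through the limiting cell shares. Identity (6) makes this visible and reduces the proof to elementary facts about cell averages.

The correction also has a consequence for design. The first term of (5) does not depend on trial enrollment. When $r$ is constant on strata, the variance-minimizing design therefore solves Problem 1 with its first term deleted. Our proof applies unchanged to that objective. We have not examined the separate bootstrap theorem of Ruan *et al.* (2024) for imperfect transportability.

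---

# Supplementary Materials

Sections B and C contain the entire proof in case (F). Section D supplies the one step that differs in case (P).

## A The form of estimators and regularity conditions

Besides truncation, we make three repairs to the published description.

1. Its estimator has a missing parenthesis in the main text. Formula (1) is the version in its supplement.
2. Its enrollment rescaling has $n$ where (3) has $\sum_{s=1}^tn_s$. These agree at $t=T$. For $t<T$, only the latter makes the probabilities sum to one.
3. Its displayed variance estimators are not centered at $\hat m_d$ and are generally inconsistent for $\sigma_{dk}^2$, although its proof requires consistency. We use (2). Any other consistent estimators of $\sigma_{dk}^2$ and $r_k$ would serve.

Quantities that are undefined on an event of vanishing probability may be assigned arbitrary admissible values there.

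Call a family $\{f_\eta\}$ with a compact Euclidean index set **dominated** if, under every $P_c$, it is almost surely continuous at each $\eta$ and has an integrable envelope. We use the following result (Newey and McFadden, 1994, Lemma 2.4):

> For a dominated family, $P_cf_\eta$ is continuous in $\eta$, and means of i.i.d. samples from $P_c$ converge to it in probability, uniformly in $\eta$.

For a single function this is the weak law of large numbers, which is all that (F) needs.

In case (P), the models $m_d(x;\theta)$ and $r(x;\theta)>0$ are correct at an interior point $\theta_0$ of a compact Euclidean set $\Theta$. At each analysis, the fitted value $\hat\theta$ minimizes $\bar g(\theta)^\top\hat A\bar g(\theta)$ over $\Theta$. Here $\bar g(\theta)=M^{-1}\sum g_\theta(W)$ sums over the available records, $\hat A$ is symmetric, and $\hat A\xrightarrow{p}A\succeq0$. For $\rho>0$, write
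$$
u_1^{\theta,\rho}=Y-m_1(X;\theta),\qquad u_0^{\theta,\rho}=\frac{\rho\,\{Y-m_0(X;\theta)\}}{\rho+r(X;\theta)}.
$$

The original theorem invokes the conditions of Theorems 2.6 and 3.4 of Newey and McFadden (1994), which are stated for a single sampling law. We impose them cell by cell, on $g$ and on the summands of the estimators.

- **(P1)** The family $g_\theta$ is dominated on $\Theta$. In every cell, $g_{\theta_0}$ has mean zero and finite variance.
- **(P2)** On a closed ball around $\theta_0$, the functions $g_\theta$ and $u_d^{\theta,\rho}$ are continuously differentiable in $\theta$. The families $\nabla_\theta g_\theta$, $\nabla_\theta u_d^{\theta,\rho}$, $\{Y-m_d(X;\theta)\}^2$ and $r(X;\theta)$ are dominated there, for $\rho$ in any compact subset of $(0,\infty)$.
- **(P3)** For any positive weights $\alpha_c$, put $\mu(\theta)=\sum_c\alpha_cP_cg_\theta$ and $G=\nabla\mu(\theta_0)$. Then $A\mu(\theta)=0$ only at $\theta_0$, and $G^\top AG$ is nonsingular.

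Condition (P3) is used only at the limiting cell shares of each analysis.

## B Proof of Lemma 1

Put $x_k=p_ke_k$ and $y_k=p_k(1-e_k)$. This maps the feasible set homeomorphically onto the convex set
$$
x_k>0,\qquad \sum_k(x_k+y_k)=1,\qquad c_1(x_k+y_k)\le x_k\le(1-c_1)(x_k+y_k).
$$
Every term of $F$ is a nonnegative multiple of the reciprocal of a positive affine function. The second term for stratum $k$ is strictly convex in $x_k$, and the third is strictly convex in $y_k$. Thus $F$ is strictly convex and has at most one minimizer.

As $\vartheta$ ranges over a compact set of admissible values, $F$ is bounded at the Stage 1 design, while its second term is at least a positive constant times $1/x_k$. Every design at least as good as the Stage 1 design therefore lies in one compact feasible set $\{\min_kx_k\ge\delta\}$, with $\delta>0$. There $F$ is jointly continuous, so a minimizer $q(\vartheta)$ exists.

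If $\vartheta_j\to\vartheta$, pass to subsequential limits in $F(q(\vartheta_j);\vartheta_j)\le F(q(\vartheta);\vartheta_j)$. Every limit point of $q(\vartheta_j)$ minimizes $F(\cdot\,;\vartheta)$, and hence equals $q(\vartheta)$. □

## C Proof of design consistency and asymptotic normality (Theorem 1)

Call the trial **stable through Stage $t\ge1$** if $\nu_{sc}/M$ converges in probability to a constant $\alpha_{sc}$ for every $c$ and $0\le s\le t$. Put $\alpha_c=\sum_{s\le t}\alpha_{sc}$. Stages 0 and 1 ensure that every $\alpha_c$ is positive.

Lemmas 2–4 assume stability through Stage $t$ and use only the records collected by then. We then prove stability by induction.

**Lemma 2 (Cell averages)**

*(i) For a dominated family, $\sup_\eta\|(\hat P_c-P_c)f_\eta\|\xrightarrow{p}0$.*

*(ii) If $P_cf^2<\infty$, then $\mathbb E[\{\nu_c(\hat P_c-P_c)f\}^2]\le MP_cf^2$. Hence $(\hat P_c-P_c)f=O_p(M^{-1/2})$.*

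*(iii) Let $\psi$ be square integrable, with mean zero in the EMR population and in each trial cell. Then $M^{-1/2}\sum\psi(W)\xrightarrow{d}\mathcal N(0,\sum_c\alpha_cP_c\psi^2)$.*

*Proof.* Condition on the stages before $s$ and on the cell labels in Stage $s$. The records of Stage $s$ are then independent, with $\nu_{sc}$ of them drawn from $P_c$.

(i) For an i.i.d. sample of size $l$ from $P_c$, let $R_l=\sup_\eta\|\sum_{j\le l}\{f_\eta(W_j)-P_cf_\eta\}\|$. The law of large numbers gives $R_l=o_p(l)$. It follows that
$$\max_{l\le M}\mathbb P(R_l>\varepsilon M)\to0.$$
Indeed, for large $l$ use $M\ge l$, and for the finitely many other $l$ use $R_l<\infty$. By conditioning, each stage contributes $o_p(M)$ to the centered sum, uniformly in $\eta$. Add the stages and divide by $\nu_c$.

(ii) The centered sum from Stage $s$ has conditional mean zero and conditional variance at most $n_sP_cf^2$. These sums are therefore uncorrelated, and their variances add to at most $MP_cf^2$. Apply Chebyshev's inequality.

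(iii) Let $L_s$ be the Stage $s$ part of $M^{-1/2}\sum\psi(W)$, and let $\phi_c$ be the characteristic function of $\psi$ under $P_c$. In a trial cell, $\phi_c(\xi/\sqrt M)=1-\xi^2P_c\psi^2/(2M)+o(1/M)$. For $s\ge1$, the conditional characteristic function of $L_s$ is thus
$$
\prod_c\phi_c(\xi/\sqrt M)^{\nu_{sc}}\xrightarrow{p}\gamma_s:=\exp\Big(-\frac{\xi^2}2\sum_c\alpha_{sc}P_c\psi^2\Big).
$$
The product is bounded by one and its limit is constant. Therefore
$$
\mathbb Ee^{i\xi(L_0+\dots+L_s)}=\gamma_s\,\mathbb Ee^{i\xi(L_0+\dots+L_{s-1})}+o(1).
$$
Apply this for $s=t,\dots,1$, and apply the i.i.d. central limit theorem to $L_0$. Lévy's continuity theorem finishes the proof. □

For $X\in S_k$, define the limiting functions
$$
\lambda=\frac{\alpha_{k0}}{\alpha_{k0}+\alpha_{kE}r(X)},\qquad u_1=Y-m_1(X),\qquad u_0=\lambda\,\{Y-m_0(X)\}.
$$

**Lemma 3 (Fitted functions)** *We have $\hat\sigma^2_{dk}\xrightarrow{p}\sigma^2_{dk}$ and $\hat r_k\xrightarrow{p}r_k$. Moreover, for every $c$ and $d$,*
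$$
(\hat P_c-P_c)(\hat u_d-u_d)=o_p(M^{-1/2}).\tag{7}
$$

*Proof under (F).* Apply Lemma 2(i) to $1\{X=x\}Y^j$ for $j=0,1,2$. This shows that the sample mean and variance at $x$ are consistent in each cell containing $x$. The estimate $\hat m_0(x)$ is a convex combination of two such means, whose limits agree by Assumption 1. Hence $\hat m_d$, $\hat r$ and $\hat\lambda$ are consistent at every $x$.

Each of $\hat u_d-u_d$, $(Y-\hat m_d)^2-(Y-m_d)^2$ and $\hat r-r$ is consequently a linear combination, with $o_p(1)$ coefficients, of the finitely many fixed functions $1\{X=x\}$ and $Y1\{X=x\}$. Lemma 2(ii) gives (7), and Lemma 2(i) gives the other two claims. □

**Lemma 4 (Asymptotic normality)** *We have $\hat\tau_k\xrightarrow{p}\tau_k$ and $\sqrt M(\hat\tau-\tau)\xrightarrow{d}\mathcal N(0,V)$, with $V$ as in (5).*

*Proof.* We first check (6). Multiplying the three denominators in (1) by the total size of stratum $k$ gives $\nu_{kE}$, $\nu_{k1}$ and $\nu_{k0}+\nu_{kE}\hat r$. Thus
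$$
\hat\tau_k=\hat P_{k1}\hat u_1-\hat P_{k0}\hat u_0+\hat P_{kE}\{\hat m_1-\hat m_0-(1-\hat\lambda)(Y-\hat m_0)\}.
$$
The expression in braces is $\hat u_0-\hat u_1$, which proves (6).

By Assumption 3, the three cells share the law of $X$. By Assumption 1, the conditional mean of $Y$ is $m_1$ in cell $k1$ and $m_0$ in the other two. Hence
$$
(P_{k1}-P_{kE})\hat u_1=\tau_k,\qquad (P_{k0}-P_{kE})\hat u_0=0,\tag{8}
$$
and the same equalities hold for $u_1$ and $u_0$.

Subtracting (8) from (6) expresses $\hat\tau_k-\tau_k$ as four terms of the form $\pm(\hat P_c-P_c)\hat u_d$. By (7), we may replace $\hat u_d$ by $u_d$ in each. Lemma 2(ii) then gives consistency, and adding $\tau_k$ back gives
$$
\hat\tau_k=\hat P_{kE}(u_0-u_1)+\hat P_{k1}u_1-\hat P_{k0}u_0+o_p(M^{-1/2}).\tag{9}
$$
Multiply by $N_k/N$ and sum over $k$:
$$
\hat\tau-\tau=\frac1N\sum_{\mathrm{EMR}}(u_0-u_1-\tau)+\sum_k\frac{N_k}N(\hat P_{k1}u_1-\hat P_{k0}u_0)+o_p(M^{-1/2}).
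$$

Each average here has population mean zero and is $O_p(M^{-1/2})$. We may therefore replace $N/M$, $N_k/N$ and $\nu_c/M$ by their limits. This gives $\hat\tau-\tau=M^{-1}\sum\psi(W)+o_p(M^{-1/2})$, where
$$
\psi=\begin{cases}
\{\Delta-\tau-(1-\lambda)(Y-m_0)\}/\kappa_0&\text{for an EMR record},\\
p_{0k}(Y-m_1)/\alpha_{k1}&\text{in cell }k1,\\
-p_{0k}\lambda(Y-m_0)/\alpha_{k0}&\text{in cell }k0.
\end{cases}
$$
Lemma 2(iii) applies. In the EMRs, $Y-m_0$ has conditional mean zero and conditional variance $v_0/r$. The limiting variance is therefore
$$
\frac{\mathbb V[\Delta\mid Z=0]}{\kappa_0}+\sum_kp_{0k}^2\left\{\frac{\sigma_{1k}^2}{\alpha_{k1}}+P_{kE}\left[v_0\left(\frac{\lambda^2}{\alpha_{k0}}+\frac{(1-\lambda)^2}{\alpha_{kE}r}\right)\right]\right\}.
$$
The factor multiplying $v_0$ equals $1/(\alpha_{k0}+\alpha_{kE}r)$, which gives (5). □

*Proof of Theorem 1.* The counts are conditionally binomial. For every trial stage $s$, Chebyshev's inequality gives
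$$
n_{sk}=n_s\tilde p_{sk}+O_p(\sqrt M),\qquad \nu_{s,k1}=n_{sk}\tilde e_{sk}+O_p(\sqrt M).\tag{10}
$$
Together with $N_k/N\xrightarrow{p}p_{0k}$, this proves stability through Stage 1.

Suppose the trial is stable through Stage $t-1$. Lemmas 3 and 4 give $\hat\vartheta\xrightarrow{p}\vartheta$, so Lemma 1 gives (a) at Stage $t$.

Truncation is continuous, since the positive parts being renormalized sum to at least one. The first equation of (3) therefore shows that $\tilde p_{tk}$ has a constant limit in probability. By (10), so does $n_{tk}/M$. The second equation, with (10) for the earlier stages, now gives a constant limit for $n_{tk}\tilde e_{tk}/M$. Hence $\nu_{t,k1}/M$ and $\nu_{t,k0}/M$ also have constant limits, and the trial is stable through Stage $t$.

Induction proves (a) and the first claim of (b). Lemma 4 at $t=T$ proves (c). If Stage $T$ is not truncated, (3) and (10) give
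$$
\nu_{k1}+\nu_{k0}=n\hat p^*_{Tk}+O_p(\sqrt M),\qquad \nu_{k1}=\hat e^*_{Tk}(\nu_{k1}+\nu_{k0})+O_p(\sqrt M).
$$
Divide by $M$ and use (a) to obtain (4). □

## D Proof of Lemma 3 for parametric working models

We begin with the standard method-of-moments argument of Newey and McFadden (1994), using Lemma 2 in place of i.i.d. sampling. By Lemma 2(i), $\bar g\xrightarrow{p}\mu$ uniformly. The criterion thus converges uniformly to the continuous function $\mu^\top A\mu\ge0$, whose only zero on the compact set $\Theta$ is $\theta_0$. Hence $\hat\theta\xrightarrow{p}\theta_0$.

With probability tending to one, the first-order condition $\nabla\bar g(\hat\theta)^\top\hat A\bar g(\hat\theta)=0$ holds. Lemma 2(i), applied to $\nabla g_\theta$, gives
$$
\nabla\bar g(\hat\theta)=G+o_p(1),\qquad \bar g(\hat\theta)=\bar g(\theta_0)+\{G+o_p(1)\}(\hat\theta-\theta_0).
$$
By (P1) and Lemma 2(ii), $\bar g(\theta_0)=O_p(M^{-1/2})$. Solving the first-order condition yields
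$$
\hat\theta-\theta_0=-(G^\top AG)^{-1}G^\top A\,\bar g(\theta_0)+o_p(M^{-1/2})=O_p(M^{-1/2}).\tag{11}
$$
Consistency of $\hat\sigma_{dk}^2$ and $\hat r_k$ follows from (P2) and Lemma 2(i).

For (7), fix a cell $c$ in stratum $k$. Put $\hat\rho=\nu_{k0}/\nu_{kE}$ and $\rho_0=\alpha_{k0}/\alpha_{kE}$. Then $\hat u_d=u_d^{\hat\theta,\hat\rho}$, $u_d=u_d^{\theta_0,\rho_0}$ and $\hat\rho\xrightarrow{p}\rho_0$. We change one argument at a time.

With probability tending to one, the mean value theorem gives
$$
\big|(\hat P_c-P_c)(u_d^{\hat\theta,\hat\rho}-u_d^{\theta_0,\hat\rho})\big|\le\|\hat\theta-\theta_0\|\,\sup_{\theta,\rho}\big\|(\hat P_c-P_c)\nabla_\theta u_d^{\theta,\rho}\big\|,
$$
where the supremum is over a fixed compact neighborhood of $(\theta_0,\rho_0)$. The right side is $o_p(M^{-1/2})$ by (11) and Lemma 2(i).

Only $u_0$ depends on $\rho$, and $|\partial_\rho u_0^{\theta_0,\rho}|\le|Y-m_0(X)|/\rho$. Fix $0<\delta<\rho_0/2$. On the event $|\hat\rho-\rho_0|\le\delta$,
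$$
\nu_c\big|(\hat P_c-P_c)(u_0^{\theta_0,\hat\rho}-u_0)\big|\le\int_{\rho_0-\delta}^{\rho_0+\delta}\nu_c\big|(\hat P_c-P_c)\partial_\rho u_0^{\theta_0,\rho}\big|\,d\rho .
$$
By Lemma 2(ii), the integral has expectation at most $C\delta\sqrt M$, with $C$ independent of $\delta$ and $M$. By Markov's inequality, the left side exceeds $\varepsilon\sqrt M$ with probability at most $C\delta/\varepsilon+o(1)$. Since $\delta$ is arbitrary, the left side is $o_p(\sqrt M)$. Dividing by $\nu_c$ proves (7). □

## E Proof of normality under covariate shift within strata (Proposition 1)

Assumption 3 was used only in (8) and in evaluating the variance. Without it, the population version of the right side of (6) is $\tau_k+b_k$, where
$$
b_k=(P_{kE}-P_{k1})(\hat m_1-m_1)-(P_{kE}-P_{k0})\{\hat\lambda(\hat m_0-m_0)\}.
$$
The equalities (8) still hold for $u_1$ and $u_0$. Thus the only change to (9) is the added term $b_k$. We claim that
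$$
b_k=M^{-1}\sum\chi_k(W)+o_p(M^{-1/2})
$$
for a fixed square integrable function $\chi_k$ with mean zero in every cell.

Under (F), $b_k$ is a finite linear combination, with coefficients converging to constants, of the errors
$$
\hat m_d(x)-m_d(x)=\frac{M^{-1}\sum1\{X=x,D=d\}\{Y-m_d(x)\}}{M^{-1}\sum1\{X=x,D=d\}}.
$$
Each denominator has a positive constant limit by Lemma 2(i). Each numerator sums a function that is centered in every cell, so it is $O_p(M^{-1/2})$ by Lemma 2(ii). Replacing the coefficients and denominators by their limits proves the claim.

Under (P), $b_k=B(\hat\theta,\hat\rho)$, where
$$
B(\theta,\rho)=(P_{k1}-P_{kE})u_1^{\theta,\rho}-(P_{k0}-P_{kE})u_0^{\theta,\rho}-\tau_k.
$$
We have $B(\theta_0,\rho)=0$ for every $\rho$, and $\nabla_\theta B$ is continuous by (P2). Hence $b_k=\{\nabla_\theta B(\theta_0,\rho_0)+o_p(1)\}^\top(\hat\theta-\theta_0)$, and (11) proves the claim.

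In both cases $\hat\tau_k$ remains consistent, so the induction proving (a) and (b) is unchanged. Finally, Lemma 2(iii) applied to $\psi+\sum_kp_{0k}\chi_k$ gives
$$
\sqrt M(\hat\tau-\tau)\xrightarrow{d}\mathcal N\Big(0,\ \sum_c\alpha_cP_c\big(\psi+\textstyle\sum_kp_{0k}\chi_k\big)^2\Big).\qquad\square
$$
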